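# Training deep residual networks for uniform approximation guarantees of every order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchi, Gharesifard, and Tabuada bounded the supremum norm of the test error of a monotone deep residual network in terms of its training error and the spacing $\delta$ of the samples. For a nonconstant target, their bound cannot decay faster than $\delta$. We give bounds of every order for the same architecture, computed by one pass through a comparison system driven by the weights. For the logistic, hyperbolic tangent, and softplus activations, we also give a training algorithm that makes these bounds optimal. For a target of Hölder smoothness $\gamma>0$ on $[0,1]^n$, it returns a network of width $n+2$ and depth $O(\delta^{-n})$ that satisfies the original weight constraints and has certified error $O(\delta^\gamma)$. The number of samples needed to certify accuracy $\varepsilon$ is thus of the optimal order $\varepsilon^{-n/\gamma}$, whereas the earlier bound needs at least order $\varepsilon^{-n}$.

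**Keywords:** Deep residual networks, deterministic error bounds, comparison systems, optimal approximation rates.

## 1. Introduction

A learned component can be analyzed as part of a feedback loop once its worst-case error is known, since that error may then be treated as a bounded disturbance. This calls for bounds that hold at every input and can be evaluated after training. Building on (Tabuada and Gharesifard, 2020), Marchi et al. (2021) obtained such a bound for deep residual networks. Constraints on the weights make the network monotone up to a linear skip connection, and monotonicity carries the training error from the samples to the whole domain. Their result has two limitations. The bound is at best of first order in the sample spacing, however smooth the target is. Moreover, no training algorithm is shown to make it small.

Related work addresses parts of this problem. Monotone and Lipschitz-constrained networks are universal in the corresponding function classes (Sill, 1997; Anil et al., 2019; Alavi et al., 2026; Murari et al., 2026), but these constraints control only first-order behavior. Higher derivatives of a given network can be bounded layer by layer (Singla and Feizi, 2020; Entesari et al., 2024; Dick et al., 2026) or on small boxes (Haugen et al., 2025; Gründler et al., 2026). Smooth networks are also known to approximate smooth functions at high order, including with control of their true derivatives (De Ryck et al., 2021; Ding et al., 2026). The difficulty is to have both at once, because an estimate computed from the weights may far exceed the true derivative, and forcing it to be small can limit approximation power (Jiao et al., 2023). We know of no earlier bound, computed from the weights and the training error, that is proved to reach the optimal rate for every degree of smoothness.

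We make two contributions: 1) for every $q\ge2$ and every network $g$, we prove a bound of the form

$$\|f-g\|_{E}\le 2\,(\text{training error})+C\,\omega_q(f,\delta)+C\,\Lambda_q\,\delta^q,$$

where $\omega_q$ is the $q$-th modulus of smoothness and $\Lambda_q$ is computed from the weights (Theorem 6); 2) for every $r\ge1$, we give an algorithm whose output satisfies the constraints of Marchi et al. (2021) and makes this bound, with $q=r+1$, of order $\omega_r(f,\delta)+\delta^r$ for every continuous $f$ (Theorem 11). The algorithm needs $n+2$ neurons per layer rather than $2n$.

The passage from derivative bounds to error bounds is classical (Jetter et al., 1999; Narcowich et al., 2005). What is new is the quantity $\Lambda_q$, which stays bounded along arbitrarily many suitably damped layers, and the proof that such layers are expressive enough to attain the optimal rate. All guarantees are deterministic, and the samples may be scattered.

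## 2. Uniform error bounds for deep residual networks

This section recalls the model, the bound to be improved, and some facts on polynomials. Vectors carry the infinity norm, and $\|u\|_E=\sup_{x\in E}\|u(x)\|$. Cubes are closed and parallel to the axes, $\preceq$ is the componentwise order, and $\mathbf 1=(1,\dots,1)$.

### 2.1. The control system model

A residual network of width $d\ge n$ and depth $L$ is the control system

$$z(k+1)=z(k)+s(k)\Sigma(W(k)z(k)+b(k)),\qquad k=0,\dots,L-1, \tag{1}$$

where $(s(k),W(k),b(k))\in\mathbb R\times\mathbb R^{d\times d}\times\mathbb R^d$ and $\Sigma$ applies $\sigma:\mathbb R\to\mathbb R$ to each entry. Let $Z^k$ be the map $z(0)\mapsto z(k)$. For $x\in\mathbb R^n$, let $\alpha(x)$ consist of the first $d$ entries of $(x,x,\dots)$, and let $\beta(z)=(z_1,\dots,z_n)$. With a skip connection $A\in\mathbb R^{n\times n}$, the network implements

$$g=\beta\circ Z^L\circ\alpha+A. \tag{2}$$

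Marchi et al. (2021) take $d=2n$ and use the following assumption.

**Assumption 1** *The activation satisfies $D\sigma\ge0$ and $\overline{D\sigma}:=\sup D\sigma<\infty$. For some $j\ge0$, the function $\varphi=D^j\sigma$ is injective and solves $D\varphi=a_0+a_1\varphi+a_2\varphi^2$ with $a_2\neq0$.*

We read this assumption literally, so the ReLU is not included.

### 2.2. The monotonicity bound

The maps $Z^k$ preserve $\preceq$ when every layer satisfies

$$s\,w_{ij}\ge0\quad(i\ne j),\qquad 1+s\,w_{ii}\overline{D\sigma}\ge0. \tag{3}$$

**Theorem 1 (Marchi et al. (2021), Theorem 7)** *Let $d=2n$, and let Assumption 1 and (3) hold. Let $f:\mathbb R^n\to\mathbb R^n$ be continuous with modulus of continuity $\omega_f$, let $E$ be compact, and let $S$ be finite. Suppose that each $x\in E$ satisfies $\underline x\preceq x\preceq\overline x$ for some $\underline x,\overline x\in S$ with $\|\overline x-\underline x\|\le\delta$. Then*

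$$\|f-g\|_E\le3\|f-g\|_S+2\omega_f(\delta)+2\|A\|\delta. \tag{4}$$

All three constants in (4) can be replaced by $1$. Indeed, monotonicity of $g-A$ gives

$$(g-f)(x)\preceq(g-f)(\overline x)+f(\overline x)-f(x)-A(\overline x-x),$$

and the reverse inequality holds with $\underline x$. This does not change the order of the bound. If $f$ is nonconstant on $E=[0,1]^n$, subadditivity gives $\omega_f(\delta)\ge c_f\delta$ for $\delta\le1$, with $c_f>0$. Also $|S|(2\delta)^n\ge1$. Hence (4) needs at least order $\varepsilon^{-n}$ samples to certify accuracy $\varepsilon$.

### 2.3. Local polynomial approximation

Fix a cube $\Omega$, and let $\mathcal P_q$ be the space of polynomials of total degree less than $q$. For continuous $u:\Omega\to\mathbb R$, define

$$\mathcal E_q(u,t)=\sup_Q\min_{P\in\mathcal P_q}\|u-P\|_Q,\qquad \omega_q(u,t)=\sup_{\substack{\|\nu\|\le t\\ x,\,x+q\nu\in\Omega}}\Big|\sum_{j=0}^q(-1)^j\binom qj u(x+j\nu)\Big|,$$

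where $Q$ ranges over the cubes in $\Omega$ of side at most $t$. For smooth $u$, let $|u|_q$ be the supremum of $|(\nu\cdot\nabla)^qu(x)|$ over $x\in\Omega$ and $\|\nu\|\le1$. For vector-valued maps, each of these quantities is the maximum over the components.

Taylor expansion at the center of $Q$ gives

$$\mathcal E_q(u,t)\le|u|_q\,(t/2)^q/q!. \tag{5}$$

Whitney's inequality (Brudnyi, 1970; Dekel and Leviatan, 2004) states that $\mathcal E_q(u,t)\le C_{n,q}\,\omega_q(u,t)$. Combined with the standard estimate $\omega_q(u,\lambda t)\le(1+\lambda)^q\omega_q(u,t)$, it yields

$$\mathcal E_q(u,t)\le 2^qC_{n,q}\,(t/\delta)^q\,\omega_q(u,\delta),\qquad t\ge\delta. \tag{6}$$

We say that $S$ *$\delta$-covers* a set if every point of that set is within distance $\delta$ of $S$. The next lemma is the usual norming set argument (Jetter et al., 1999).

**Lemma 2** *Suppose $S$ $\delta$-covers a cube $Q$ of side $t\ge8nq^2\delta$. There is a set $S_Q\subseteq S\cap Q$ of at most $(4nq^2)^n$ points such that $\|P\|_Q\le2\|P\|_{S_Q}$ for all $P\in\mathcal P_q$.*

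**Proof** Divide $Q$ into subcubes of side $t/(4nq^2)\ge2\delta$. A sample within $\delta$ of the center of a subcube belongs to that subcube, and we choose one for each. By Markov's inequality, $\|\partial_iP\|_Q\le(2q^2/t)\|P\|_Q$. Hence $P$ varies by at most $\frac12\|P\|_Q$ on each subcube, and $\|P\|_Q\le\|P\|_{S_Q}+\frac12\|P\|_Q$. ■

## 3. Main results

### 3.1. Approximation bounds of every order

The differential equation in Assumption 1 was introduced to prove controllability. We use it to show that the first derivative of $\sigma$ dominates all the others, a property akin to the generalized self-concordance of Bach (2010).

**Lemma 3** *Under Assumption 1, $\sigma$ is smooth, $D\sigma>0$, and $\kappa_m:=\sup|D^m\sigma|/D\sigma$ is finite for every $m\ge2$. If also $\inf D\sigma=0$, then $\sigma(t)=c_0+c_1\sigma_0(c_2t+c_3)$ with $c_1c_2>0$, where $\sigma_0$ is the logistic function $\phi(t)=1/(1+e^{-t})$ or the softplus $\log(1+e^t)$.*

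**Proof** A nonconstant solution of $D\varphi=a_0+a_1\varphi+a_2\varphi^2$ escapes in finite forward or backward time unless it lies between two distinct real roots of the right-hand side. Therefore $\varphi(t)=c_0+c_1\phi(c_2t+c_3)$ with $c_1c_2\ne0$. At least one of its limits at $\pm\infty$ is nonzero, so $j\ge2$ would make $D\sigma$ unbounded.

Since $D\phi=\phi-\phi^2$, every derivative of $\phi$ is $D\phi$ times a polynomial in $\phi$. This settles the case $j=0$. If $j=1$, the identity $\phi(-t)=1-\phi(t)$ lets us take $c_1>0$, and then $c_0=\inf D\sigma\ge0$. Finiteness of $\kappa_m$ follows from $D\phi\le\phi$. When $c_0=0$, integration gives the stated form with the softplus. ■

Define

$$G_q(u_1,\dots,u_{q-1})=\sum_{\pi}\kappa_{|\pi|}\prod_{I\in\pi}u_{|I|},$$

where $\pi$ ranges over the partitions of $\{1,\dots,q\}$ into at least two blocks. Thus $G_1=0$ and $G_2=\kappa_2u_1^2$. Multiplying each $u_m$ by $\lambda^m$ multiplies $G_q$ by $\lambda^q$.

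**Definition 4 (Comparison system)** *For each neuron $i$, let $M_{i,1}(0)=1$ and $M_{i,q}(0)=0$ for $q\ge2$. With all quantities on the right evaluated at layer $k$, set $u_{i,m}=\sum_j|w_{ij}|M_{j,m}$ and*

$$M_{i,q}(k+1)=\max\Big\{M_{i,q},\ \big|1+sw_{ii}\overline{D\sigma}\big|M_{i,q}+|s|\overline{D\sigma}\Big(\sum_{j\ne i}|w_{ij}|M_{j,q}+G_q(u_{i,1},\dots,u_{i,q-1})\Big)\Big\}. \tag{7}$$

*Finally, let $\Lambda_q=\max_{i\le n}M_{i,q}(L)$.*

For fixed $q$, computing $\Lambda_q$ takes $O(Ld^2)$ operations, as does evaluating the network at one point. The recursion retains the sign of the diagonal weight, in the manner of the logarithmic norms used for first-order bounds by Jafarpour et al. (2021).

**Proposition 5** *Under Assumption 1, $|Z_i^k\circ\alpha|_q\le M_{i,q}(k)$ for all $i$, $k$, and $q\ge1$. In particular, $|g|_q\le\Lambda_q$ for $q\ge2$.*

**Proof** The claim holds for $k=0$. Assume it at layer $k$, and fix a point $x$ and a direction $\nu$ with $\|\nu\|\le1$. Let $\lambda\in[0,\overline{D\sigma}]$ be the value of $D\sigma$ at the $i$-th entry of $Wz(k)+b$. At that argument, $|D^m\sigma|\le\kappa_m\lambda$. Faà di Bruno's formula therefore gives

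$$|(\nu\cdot\nabla)^qz_i(k+1)|\le|1+sw_{ii}\lambda|M_{i,q}+|s|\lambda\Big(\sum_{j\ne i}|w_{ij}|M_{j,q}+G_q(u_{i,1},\dots,u_{i,q-1})\Big).$$

The right-hand side is convex in $\lambda$. Its values at $0$ and $\overline{D\sigma}$ are the two entries of the maximum in (7), which completes the induction. The linear map $A$ does not affect derivatives of order $q\ge2$. ■

We can now state the first main result. It does not require (3), and it has no term in $\|A\|$.

**Theorem 6** *Let Assumption 1 hold, let $f:\Omega\to\mathbb R^n$ be continuous, let $E\subseteq\Omega$ be compact, and let $S\subset\Omega$ be finite. Let $q\ge2$ and $\rho=8nq^2\delta$. Suppose that each point of $E$ lies in a cube $Q\subseteq\Omega$ of side $\rho$ that is $\delta$-covered by $S$. Then every network (2) satisfies*

$$\|f-g\|_E\le2\|f-g\|_S+3\mathcal E_q(f,\rho)+\frac{3}{q!}\Lambda_q\Big(\frac\rho2\Big)^q. \tag{8}$$

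**Proof** Let $u$ be a component of $f-g$, let $Q$ be one of these cubes, and let $P\in\mathcal P_q$ be a best approximation of $u$ on $Q$. By Lemma 2,

$$\|u\|_Q\le\|u-P\|_Q+2\|P\|_{S_Q}\le2\|u\|_S+3\|u-P\|_Q.$$

Now $\|u-P\|_Q\le\mathcal E_q(f,\rho)+\mathcal E_q(g,\rho)$, and the last term is bounded by (5) and Proposition 5. ■

For $E=\Omega=[0,1]^n$ and $\rho\le1$, the sampling hypothesis follows from that of Theorem 1. For a general compact set, it asks for samples in a thin neighborhood of $E$. As with $\omega_f$ in (4), the middle term of (8) is bounded from prior knowledge of $f$, using (5) or (6).

The last term can be controlled during any iterative training procedure by constraints that decouple across layers. Fix budgets $\overline M(k)$ that are nondecreasing in $k$, with $\overline M(0)=M(0)$. Require that the right-hand side of (7), evaluated at $\overline M(k)$, be at most $\overline M(k+1)$. Since (7) is monotone in $M$, this implies $M(k)\le\overline M(k)$ for all $k$. Feasibility can always be restored by shrinking $s(k)$ toward $0$, and the biases and $A$ are unconstrained.

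### 3.2. A training algorithm that makes the bound small

It remains to show that the training error and $\Lambda_q\delta^q$ can be made small together. Throughout this subsection, Assumption 1 holds, $\inf D\sigma=0$, $d\ge n+2$, $E=\Omega=[0,1]^n$, and $S\subset E$ is a finite set that $\delta$-covers $E$. We fix an integer $r\ge1$ and put

$$p=3r+2.$$

Constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on $n,d,r,\sigma$.

The construction uses two auxiliary neurons to compute a soft maximum of soft minima. This is a smooth version of the networks of Sill (1997), related to the log-sum-exp networks of Calafiore et al. (2020). Using neurons as registers and operating $\sigma$ in a nearly linear regime are standard devices (Kidger and Lyons, 2020). The residual is corrected from coarse to fine scales, as in (Floater and Iske, 1996). Each correction needs only a fixed relative accuracy, in the spirit of (Maz'ya and Schmidt, 1996).

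An *update* of neuron $i$ is an assignment $z_i\leftarrow z_i+s\sigma(w\cdot z+b)+c$ that leaves the other neurons unchanged. Three layers of (1) realize it. The first has $w$ as row $i$ of $W$ and zeros elsewhere, and performs the update up to a constant vector. The other two have $W=0$ and add $s'(\Sigma(b')-\Sigma(0))$. This equals any prescribed vector $e$ if we take $s'=C(1+\|e\|)$ and solve for $b'$, which is then bounded and continuous in $e$. Zero rows satisfy (3) and leave the corresponding $M_{j,q}$ unchanged, so only row $i$ of the first layer needs to be checked.

In the notation of Lemma 3, an update for $\sigma_0$ with weights $(s,w)$ is an update for $\sigma$ with weights $(s/c_1,w/c_2)$. We have $\overline{D\sigma}=c_1c_2\overline{D\sigma_0}$ and $\kappa_m(\sigma)=|c_2|^{m-1}\kappa_m(\sigma_0)$, so this substitution changes neither (3) nor (7). We may therefore assume that $\sigma$ is the logistic function or the softplus. In both cases,

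$$0<D\sigma\le1,\qquad D\sigma(0)\ge\tfrac14,\qquad|D^2\sigma|\le1,\qquad\lim_{t\to-\infty}e^{-t}\sigma(t)=1.$$

Let $\ell=\ell_0+\sum_{j\ne i}\ell_jz_j$, with $\ell_j\ge0$ for $j\ge1$. A *damped update with driver $\ell$* is an update

$$z_i\leftarrow z_i\pm\sigma\big(\pm(\ell-z_i)+b\big)+c,$$

with the same sign in both places. It has $sw_{ii}=-1$ and $sw_{ij}=\ell_j$, so it satisfies (3). The next lemma shows that the comparison system stays bounded along any number of damped updates.

**Lemma 7** *Given $U_1,\dots,U_p\ge0$, define recursively*

$$V_q=U_q+G_q(U_1+V_1,\dots,U_{q-1}+V_{q-1}). \tag{9}$$

*Let $h>0$. Suppose that $\sum_{j\ne i}\ell_jM_{j,q}\le U_qh^{-q}$ and $M_{i,q}\le V_qh^{-q}$ for all $q\le p$. Then $M_{i,q}\le V_qh^{-q}$ still holds for all $q\le p$ after a damped update with driver $\ell$.*

**Proof** We have $u_{i,m}\le(U_m+V_m)h^{-m}$. By the scaling property of $G_q$, the second entry of the maximum in (7) is at most

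$$(1-\overline{D\sigma})V_qh^{-q}+\overline{D\sigma}\,V_qh^{-q}=V_qh^{-q}.$$

The first entry obeys the same bound by hypothesis. ■

Damped updates can reset a neuron, and they can add exponentials.

**Lemma 8** *Let $\ell$ be a driver for neuron $i$, and let $T\ge1$ and $\eta\in(0,1)$.*

*(a) There is a sequence of at most $CT$ damped updates with driver $\ell$ that takes every state with $|\ell-z_i|\le T$ to one with $|\ell-z_i|\le1$.*

*(b) For either sign, there is a sequence of $m=m(T,\eta)$ damped updates with driver $\ell$ that, whenever $\pm(\ell-z_i)\le T$, changes $z_i$ to a value $z_i'$ with*

$$(1-\eta)e^{\pm\ell}\le e^{\pm z_i'}-e^{\pm z_i}\le(1+\eta)e^{\pm\ell}.$$

**Proof** For (a), repeat $z_i\leftarrow z_i+\sigma(\ell-z_i)-\sigma(0)$. Since $0<D\sigma\le1$, the gap $\ell-z_i$ never changes sign or grows in absolute value. While its absolute value is at least $1$, it shrinks at each step by at least $\min\{\sigma(1)-\sigma(0),\sigma(0)-\sigma(-1)\}$.

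For (b), repeat $m$ times the update $z_i\leftarrow z_i\pm\sigma(t)$, where $t=\pm(\ell-z_i)-\log m$. The value $\pm z_i$ increases, so $t\le T-\log m$ at every step. One step increases $e^{\pm z_i}$ by

$$e^{\pm z_i}\big(e^{\sigma(t)}-1\big)=\frac{e^{\pm\ell}}{m}\cdot\frac{e^{\sigma(t)}-1}{e^t}.$$

The last fraction tends to $1$ as $t\to-\infty$. For large $m$ it therefore lies in $[1-\eta,1+\eta]$ at every step. ■

We next introduce a kernel that these operations can produce. Let

$$\chi(y)=-\log\Big(1+\sum_{j=1}^ne^{-(n+1)y_j}\Big),\qquad\psi(y)=c_\psi\,e^{\chi(y)-\mathbf 1\cdot y}.$$

Then $c_\psi/\psi=\sum_{j=0}^ne^{L_j}$, where $L_0=\mathbf 1\cdot y$ and $L_j=L_0-(n+1)y_j$. These exponents sum to zero. If $L_*$ is their maximum, they all lie in $[-nL_*,L_*]$, and hence $|y_j|=|L_0-L_j|/(n+1)\le L_*$. Also, $\chi$ is $(n+1)$-Lipschitz. Thus

$$0<\psi(y)\le c_\psi e^{-\|y\|},\qquad\log\psi\text{ is }(2n+1)\text{-Lipschitz}. \tag{10}$$

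We choose $c_\psi$ so that $\int\psi=1$.

For a tolerance $\theta\in(0,1/2]$ and a scale $t\in[8np^2\delta,1]$, put

$$\eta=\theta^2,\qquad R=4\log(1/\theta),\qquad h=t/R,\qquad\Xi=\eta\mathbb Z^n\cap[-R,\,1/h+R]^n.$$

Note that $2\le R\le1/h$. Constants that may also depend on $\theta$ are written $C_\theta$.

**Lemma 9** *Let $u:E\to\mathbb R$ be continuous, and let $a>0$ satisfy $\|u\|_S\le a$. There are coefficients $c_\xi$, $\xi\in\Xi$, with $|c_\xi|\le C$, such that for all $x\in E$ and $y=x/h$,*

$$\eta^n\sum_{\xi\in\Xi}\psi(y-\xi)=1+O(\eta),\qquad\Big|a\,\eta^n\sum_{\xi\in\Xi}c_\xi\psi(y-\xi)-u(x)\Big|\le C\big(\mathcal E_p(u,4t)+\eta a\big). \tag{11}$$

*Each $ac_\xi$ is a linear combination of at most $C$ values of $u$ on $S$, with coefficients independent of $u$ and $a$.*

**Proof** We work in the variable $y$, so the domain is $E/h$ and cubes of side $t$ become cubes of side $R$. For $P\in\mathcal P_p$, let $[P]_y$ be the largest absolute value at $y$ of $P$ and its partial derivatives of all orders. Since $R\ge1$, scaling and the equivalence of norms on $\mathcal P_p$ give $[P]_y\le C\|P\|_Q$ whenever $y$ is within distance $R$ of a cube $Q$ of side $R$.

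Fix $y\in E/h$. Call $\xi\in\eta\mathbb Z^n$ *near* if $\|y-\xi\|\le R$. Near points exist, and they all belong to $\Xi$. By (10), the function $\xi\mapsto P(\xi)\psi(y-\xi)$ and its gradient are bounded by $C[P]_ye^{-3\|y-\xi\|/4}$. Its Riemann sum over $\eta\mathbb Z^n$ therefore differs from its integral by at most $C\eta[P]_y$. The terms of that sum that are not near have total absolute value at most $Ce^{-R/2}[P]_y=C\eta[P]_y$. Consequently,

$$\eta^n\sum_{\xi\text{ near}}P(\xi)\psi(y-\xi)=(\psi*P)(y)+O(\eta[P]_y),\qquad\eta^n\sum_{\xi\text{ not near}}\psi(y-\xi)=O(\eta). \tag{12}$$

Taking $P=1$ proves the first part of (11).

On $\mathcal P_p$, convolution with $\psi$ is the identity plus a constant-coefficient differential operator that lowers the degree. It therefore has an inverse $\Gamma$, which is also a constant-coefficient differential operator.

For $\xi\in\Xi$, choose a cube $Q_\xi\subseteq E/h$ of side $R$ that contains the Euclidean projection of $\xi$ onto $E/h$. Let $\Pi_\xi u\in\mathcal P_p$ be the least squares fit to $u$ on the samples that Lemma 2 selects in $Q_\xi$. By that lemma, $\Pi_\xi$ is a well-defined linear projection onto $\mathcal P_p$, and $\|\Pi_\xi u\|_{Q_\xi}$ is at most $C$ times the largest value of $|u|$ on those samples. Define

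$$c_\xi=(\Gamma\Pi_\xi u)(\xi)/a.$$

Since $\xi$ is within distance $R$ of $Q_\xi$, we have $|c_\xi|\le C$.

If $\xi$ is near, its projection is within $R$ of $y$. Hence one cube in $E/h$ of side at most $4R$ contains $y$ and all the $Q_\xi$ with $\xi$ near. Let $P\in\mathcal P_p$ approximate $u$ on that cube with error at most $\mathcal E:=\mathcal E_p(u,4t)$. For near $\xi$, the identity $\Pi_\xi u-P=\Pi_\xi(u-P)$ gives

$$|ac_\xi-(\Gamma P)(\xi)|\le C\mathcal E,\qquad[\Gamma P]_y\le C\|P\|_{Q_\xi}\le C(a+\mathcal E).$$

Applying (12) to $\Gamma P$ now yields

$$a\,\eta^n\sum_{\xi\in\Xi}c_\xi\psi(y-\xi)=P(y)+O(\mathcal E+\eta a).$$

Finally, $P(y)$ is within $\mathcal E$ of $u(x)$. ■

We now implement this approximation by a block of layers. Let $V_q$ be given by (9) with $U_q=5(n+1)$, and let $V_q'$ be given by (9) with $U_q=V_q$. The first $n$ neurons will store a large multiple $Kx$ of the input, together with the accumulated output. A block requires the following conditions, for all $x\in E$ and $1\le q\le p$:

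$$\|\beta(z)-Kx\|\le\eta Kh,\qquad M_{j,q}\le5Kh^{1-q}\quad(j\le n), \tag{13}$$

$$|z_{n+1}|,\,|z_{n+2}|\le4(n+1)/h,\qquad M_{n+1,q}\le V_qh^{-q},\qquad M_{n+2,q}\le V_q'h^{-q}. \tag{14}$$

**Lemma 10** *There is $\theta_0>0$, depending only on $n,r,\sigma$, for which the following holds when $\theta\le\theta_0$. Suppose the final state of a network satisfies (13) and (14) for some $K>0$. Let $i\le n$, and let $u$ and $a$ be as in Lemma 9. One can append at most $C_\theta t^{-n}$ layers satisfying (3) such that:*

*(a) only neurons $i$, $n+1$, $n+2$ and their entries of $M$ change, and (14) holds again at the end;*

*(b) $M_{i,q}$ increases by at most $Ca\theta^{-1}h^{-q}$ for $q\le p$;*

*(c) the change $\Delta(x)$ in $z_i$ satisfies, on $E$,*

$$|\Delta(x)|\le\frac{Ca}{\theta h},\qquad\Big|\Delta(x)-\frac{a}{\theta h}\mathbf 1\cdot x-u(x)\Big|\le C\big(\mathcal E_p(u,4t)+\theta a\big). \tag{15}$$

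**Proof** Write $v=z_{n+1}$, $\zeta=z_{n+2}$, $y=x/h$, and $\tilde y=\beta(z)/(Kh)$. By (13), $\|\tilde y-y\|\le\eta$. The first $n$ neurons, and hence $\tilde y$, stay fixed until the last update. Take the coefficients $c_\xi$ from Lemma 9, and take $\theta_0\le1/2$ small enough that $|\theta c_\xi|\le1/2$.

*Reset.* By (14) and Lemma 8(a), $O(1/h)$ damped updates bring $v$ within $1$ of $0$, and $\zeta$ within $1$ of $\mathbf 1\cdot\tilde y-1+\log\eta$. Then

$$e^{-2}\eta\le e^{\zeta-\mathbf 1\cdot\tilde y}\le\eta.$$

*Sweep.* Enumerate the rectangular grid $\Xi$ along a snake path that starts at its least element, with consecutive points at distance $\eta$. Put $\chi_\xi=\chi(\tilde y-\xi)$. We maintain the property that

$$|v-\chi_\xi|\le n+2$$

on arrival at $\xi$. It holds at the first point, where $\tilde y-\xi\succeq0$ and so $|\chi_\xi|\le\log(n+1)$. At each $\xi$ we perform two steps.

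First, add the constant $n+2+\log(1/\eta)$ to $v$. This gives

$$\log(1/\eta)\le v-\chi_\xi\le2n+4+\log(1/\eta).$$

Apply Lemma 8(b) to $v$, with the minus sign, for each of the $n+1$ drivers $0$ and $(n+1)(\tilde y_j-\xi_j)$, $j\le n$. Every driver is at least $\chi_\xi$, and $v$ only decreases, so the lemma applies with $T=2n+4+\log(1/\eta)$. The sum of $e^{-\ell}$ over these drivers is $e^{-\chi_\xi}$. Afterwards, therefore,

$$1-\eta\le e^{\chi_\xi-v}\le1+2\eta,$$

and so $|v-\chi_\xi|\le2\eta$. As $\chi$ is $(n+1)$-Lipschitz, the maintained property holds at the next grid point.

Second, apply Lemma 8(b) to $\zeta$, with the plus sign and the driver

$$\ell=v+\mathbf 1\cdot\xi+\log\big(c_\psi\eta^n(1+\theta c_\xi)\big).$$

By the definition of $\psi$,

$$e^{\ell-\mathbf 1\cdot\tilde y}=e^{v-\chi_\xi}\,\eta^n(1+\theta c_\xi)\,\psi(\tilde y-\xi)\le C.$$

Since $\zeta$ only increases during the sweep, the lemma applies with $T=C+\log(1/\eta)$.

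*Value after the sweep.* All increments of $e^\zeta$ are positive, so relative errors $O(\eta)$ in the increments give a relative error $O(\eta)$ in their sum. Also $\psi(\tilde y-\xi)=(1+O(\eta))\psi(y-\xi)$ by (10). Put $\Phi=\eta^n\sum_\xi c_\xi\psi(y-\xi)$, which is $O(1)$. Using (11),

$$e^{\zeta-\mathbf 1\cdot\tilde y}=O(\eta)+(1+O(\eta))\,\eta^n\sum_{\xi\in\Xi}(1+\theta c_\xi)\psi(y-\xi)=1+\theta\Phi+O(\theta^2).$$

If $\theta_0$ is small enough, taking logarithms gives

$$\zeta=\mathbf 1\cdot y+\theta\Phi+O(\theta^2),\qquad|\zeta|\le(n+1)/h. \tag{16}$$

Since $\|\tilde y-\xi\|\le3/h$ for all $\xi\in\Xi$, we also have

$$|v|\le1+\log(n+1)+3(n+1)/h\le4(n+1)/h.$$

*Comparison system.* By (13), every driver used for $v$ satisfies the hypothesis of Lemma 7 with $U_q=5(n+1)$. Adding constants does not affect $M$. Thus $M_{n+1,q}\le V_qh^{-q}$ throughout. It follows that every driver used for $\zeta$ satisfies that hypothesis with $U_q=V_q$, since $V_q\ge5(n+1)$. Thus $M_{n+2,q}\le V'_qh^{-q}$ throughout. This establishes (14) at the end of the sweep.

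*Transfer.* Put $w=\eta h^2$, and finish with the update that adds to $z_i$ the quantity

$$\Delta=\frac a\theta\cdot\frac{\sigma(w\zeta)-\sigma(0)}{w\,D\sigma(0)}=\frac a\theta\big(\zeta+O(w\zeta^2)\big)=\frac a\theta\big(\zeta+O(\theta^2)\big).$$

Its gain $s=a/(\theta wD\sigma(0))$ and its only weight $w$ are positive, so (3) holds. Equations (16) and (11) give (15). As $w\le1$, (7) and (14) show that $M_{i,q}$ increases by at most $Cswh^{-q}$, which proves (b).

Finally, $|\Xi|\le C_\theta t^{-n}$, and each grid point takes at most $C_\theta$ updates. The number of updates does not depend on $u$ or $a$. ■

Applying these blocks at geometrically decreasing scales gives the second main result.

**Theorem 11** *Let Assumption 1 hold with $\inf D\sigma=0$, and let $d\ge n+2$, $r\ge1$, and $E=[0,1]^n$. There are constants $C,\delta_0>0$, depending only on $n,d,r,\sigma$, and an algorithm with the following properties. Its inputs are $\delta\le\delta_0$, a finite set $S\subset E$ that $\delta$-covers $E$, the values on $S$ of a continuous map $f:E\to\mathbb R^n$, and a number $F\ge\max\{1,\|f\|_E\}$. Its output is a network (2) of width $d$ that satisfies (3), and:*

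*(a) the training error and the comparison system satisfy*

$$\|f-g\|_S+\Lambda_{r+1}\delta^{r+1}\le C\big(\omega_r(f,\delta)+F\delta^r\big), \tag{17}$$

*and the whole right-hand side of (8), with $q=r+1$, obeys the same estimate;*

*(b) the depth is at most $C\delta^{-n}$, and all parameters are bounded by a polynomial in $F/\delta$;*

*(c) the algorithm uses at most $C|S|\delta^{-n}$ real operations, counting $\exp$ and $\log$ as single operations. For fixed $S,\delta,F$, the depth is fixed and the parameters depend continuously on the data.*

**Proof** We will choose constants $\tau\in(0,1/2]$, $H\ge1$, and $K_0\ge1$, in that order. Until the final paragraphs, the constants $C$ are independent of all three. Set

$$\delta_0=\frac1{8np^2},\qquad\theta=\tau^{r+1},\qquad t_j=\tau^j,\qquad h_j=t_j/R,\qquad K=K_0F\delta^{-r-2}.$$

Let $J\ge0$ be the largest index with $t_J\ge8np^2\delta$.

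*The algorithm.* Start with $A=-KI$ and the updates

$$z_i\leftarrow z_i+\frac{K(K-1)}{D\sigma(0)}\big(\sigma(z_i/K)-\sigma(0)\big),\qquad i\le n.$$

They satisfy (3). By Taylor's theorem and (7), they give $z_i=Kx_i+O(1)$ on $E$, $M_{i,1}\le4K$, and $M_{i,q}\le C$ for $2\le q\le p$. The resulting map $g_0$ thus has $\|g_0\|_E\le C$.

In round $j=0,\dots,J$, compute

$$a_j=\|f-g_j\|_S+Ft_j^r.$$

For $i=1,\dots,n$, append the block of Lemma 10 with $t=t_j$, $u=(f-g_j)_i$, and $a=a_j$. Then subtract $a_j/(\theta h_j)$ from every entry of $A$, and call the resulting map $g_{j+1}$. The output is $g=g_{J+1}$. Only the values of $f$ on $S$ are used.

*The induction.* Put $\mu=F+\delta^{-r}\omega_r(f,\delta)$, so that $1\le\mu\le(1+2^r)F\delta^{-r}$. We show by induction on $j\le J+1$ that the hypotheses of Lemma 10 hold in all rounds before round $j$, and that

$$\|f-g_j\|_E+Ft_j^r\le H\mu t_j^r. \tag{18}$$

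For $j=0$, this holds once $H$ is large. Assume it up to an index $j\le J$. In particular, $a_l\le H\mu t_l^r$ for $l\le j$.

We first check the hypotheses of Lemma 10 in round $j$, one block at a time. Condition (14) holds initially, is restored by each block, and only becomes weaker as $h$ decreases. By Lemma 10 applied to the earlier blocks, each block of round $j$ starts with

$$\|\beta(z)-Kx\|\le B,\qquad M_{i,1}\le4K+B,\qquad M_{i,q}\le Bh_j^{1-q}\qquad(i\le n,\ 2\le q\le p),$$

where

$$B=C\Big(1+\sum_{l\le j}\frac{a_l}{\theta h_l}\Big)\le C_\theta HF\delta^{-r-1}.$$

Here we used $a_l\le H\mu$ and $\sum_{l\le J}1/t_l\le2/\delta$. Since $h_j\ge\delta/R$, a choice of $K_0$ in terms of $\theta$ and $H$ ensures that $B\le\eta Kh_j\le K$. This gives (13).

The change in $A$ cancels the linear term in (15), so

$$\|f-g_{j+1}\|_E\le C\big(\mathcal E_p(f-g_j,4t_j)+\theta a_j\big). \tag{19}$$

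Write $\Lambda_q(g_j)$ for the value of $\Lambda_q$ before round $j$. For $r<q\le p$, Lemma 10(b) and a geometric sum give

$$\Lambda_q(g_j)\le C+C\theta^{-1}\sum_{l<j}a_lh_l^{-q}\le C+C\theta^{-1}R^qH\mu\,(t_j/\tau)^{r-q}. \tag{20}$$

By (6), $\mathcal E_p(f,4t_j)\le\mathcal E_r(f,4t_j)\le C\mu t_j^r$. By (5) and Proposition 5, $\mathcal E_p(g_j,4t_j)\le C\Lambda_p(g_j)t_j^p$. Our choice $p=3r+2$ gives $\theta^{-1}\tau^{p-r}=\theta$. Hence (20) yields

$$\mathcal E_p(f-g_j,4t_j)\le C\mu t_j^r\big(1+H\theta R^p\big).$$

Substituting this into (19), we obtain

$$\|f-g_{j+1}\|_E+Ft_{j+1}^r\le C_1\mu t_j^r\big(1+H\theta R^p\big)=\big(C_1\tau^{-r}+C_1\tau R^pH\big)\mu t_{j+1}^r,$$

where $C_1$ is independent of $\tau,H,K_0$.

Since $R=4(r+1)\log(1/\tau)$, we can choose $\tau$ so that $C_1\tau R^p\le1/2$ and $\theta\le\theta_0$. Next choose $H\ge2C_1\tau^{-r}$, large enough also for the case $j=0$. Finally choose $K_0$ as above. This completes the induction.

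*Conclusion.* The three constants now depend only on $n,d,r,\sigma$, and we absorb them into $C$. As $t_{J+1}<8np^2\delta$, (18) gives $\|f-g\|_S\le C\mu\delta^r$. Estimate (20) also holds for $j=J+1$, and gives $\Lambda_{r+1}\le C\mu/t_J\le C\mu/\delta$. This proves (17). Theorem 6 applies because $\rho=8n(r+1)^2\delta\le1$. Its remaining term satisfies $\mathcal E_{r+1}(f,\rho)\le\mathcal E_r(f,\rho)\le C\omega_r(f,\delta)$ by (6), which proves (a).

The depth is at most $C\sum_{j\le J}t_j^{-n}\le C\delta^{-n}$. The formulas for the updates bound all parameters polynomially in $K$, $a_j$, and $1/h_j$, which proves (b).

For (c), store the state reached by each sample and advance it as layers are appended. This costs $C|S|$ operations per layer. Selecting samples and computing $c_\xi$ costs at most $C|S|$ operations per grid point. The number of layers and the selected samples do not depend on the values of $f$. Since $a_j\ge Ft_j^r>0$ and $1+\theta c_\xi\ge1/2$, every parameter is a continuous function of those values. ■

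For $n\ge2$ we may take $d=2n$, so the theorem applies to exactly the architecture and constraints of Marchi et al. (2021). Any other cube is reduced to $[0,1]^n$ by translating and dilating the state, which preserves (3). Letting $\delta\to0$ therefore also gives a constructive form of their Theorem 9 for these activations, at width $n+2$.

The form of (7) is essential for these networks. The plain triangle inequality would multiply the derivative estimate by at least $1+\overline{D\sigma}$ at every damped update, and so would grow exponentially with the length of a sweep.

### 3.3. Optimality

Write $\gamma=m+\lambda$, with $m\ge0$ an integer and $0<\lambda\le1$. Let $\mathcal B^\gamma$ be the set of maps $[0,1]^n\to\mathbb R^n$ whose partial derivatives of order at most $m$ are bounded by $1$, those of order $m$ being $\lambda$-Hölder with constant $1$.

**Corollary 12** *Under the hypotheses of Theorem 11, let $0<\gamma\le r$ and $\varepsilon\in(0,1)$. For every $f\in\mathcal B^\gamma$, a grid of $O(\varepsilon^{-n/\gamma})$ samples suffices for the algorithm to return a network of depth $O(\varepsilon^{-n/\gamma})$ for which (8) certifies $\|f-g\|_E\le\varepsilon$. The implied constants may depend on $\gamma$, but the algorithm does not use $\gamma$.*

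**Proof** We have $\omega_r(f,\delta)\le C\delta^\gamma$ uniformly on $\mathcal B^\gamma$. Apply Theorem 11 with $F=1$ and $\delta$ a small multiple of $\varepsilon^{1/\gamma}$. ■

Both counts are optimal in the following sense. The argument is that of DeVore et al. (1989), and we include it for completeness.

**Proposition 13** *Suppose a method determines its approximation of $f\in\mathcal B^\gamma$ from $N\ge1$ real numbers that depend continuously on $f$ in the supremum norm. Then its worst-case error is at least $cN^{-\gamma/n}$, where $c>0$ depends only on $n$ and $\gamma$.*

**Proof** Let $k=\lfloor N^{1/n}\rfloor+1$, and divide $E$ into $k^n>N$ congruent cubes. In the middle of each, place a rescaled copy of a fixed smooth bump, of height $c'k^{-\gamma}$. For small $c'$, every combination with coefficients in $[-1,1]^{k^n}$ lies in $\mathcal B^\gamma$. By the Borsuk–Ulam theorem, two antipodal points on the boundary of this coefficient cube yield the same $N$ numbers. The corresponding functions $f$ and $-f$ receive the same approximation, so one of them has error at least $\|f\|_E=c'k^{-\gamma}$. ■

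Taking the $N$ numbers to be sample values shows that no method guarantees accuracy $\varepsilon$ on $\mathcal B^\gamma$ with $o(\varepsilon^{-n/\gamma})$ samples. Taking them to be the network parameters shows that, at fixed width, no continuous training rule does so with $o(\varepsilon^{-n/\gamma})$ layers.

## 4. Conclusions

The first-order limit of the monotonicity bound is not a limit of the networks to which it applies. With the same architecture and constraints, the training error and a comparison system certify the optimal rate for every Hölder class, and an explicit algorithm finds a network that attains it.

Theorem 6 holds for all activations satisfying Assumption 1. Theorem 11 also requires $\inf D\sigma=0$, which excludes only the leaky versions of the softplus. Our constants are large, and we make no claim about gradient descent from a random initialization. Iterative training can, however, be continued from the constructed network under the layerwise constraints of Section 3.1. Every iterate then retains a bound equal to twice its training error plus a term of optimal order.
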